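# Provable Weak-to-Strong Generalization via Computational Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A student trained on a weak teacher's labels is rewarded for copying the teacher's mistakes. Existing theory explains why particular students fail to copy them. We show that the mistakes of an overfitted teacher can be impossible to copy for *every* polynomial-time student. Our teacher is a minimum-norm interpolator with a few informative features and many features from a randomly initialized, layer-normalized deep network evaluated in finite precision. Its accuracy is $1/2+o(1)$. Assuming hardness of Learning With Errors, we determine how well each polynomial-time student agrees with this teacher, on any efficiently samplable smoothed distribution. In the realizable case, the best imitation that can be found efficiently is the ground truth. Every student that approaches it in agreement has vanishing test error, and a simple student does so. In contrast, exhaustive search copies the teacher from polynomially many labels. In exact arithmetic, the same conclusions hold unconditionally for statistical query students. The proof shows that rounding errors in front of a normalization layer are pseudorandom and that depth amplifies them. It also gives cryptographic hardness of learning these randomly initialized networks on Gaussian inputs.

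## 1 Introduction

Burns et al. (2023) found that a strong model finetuned on a weak model's labels often outperforms its supervisor. They also identified the main threat to this approach: a capable student may learn to imitate the supervisor, errors included.

Wu and Sahai (2024) gave an extreme example of success. Their teacher is asymptotically a random guesser, their student can represent it exactly, and the student nevertheless becomes perfect. This happens because the student is a poor learner of the teacher, and the authors anticipate imitation once weak labels outnumber features. A guarantee of this kind may disappear when the student gets more data or a better optimizer. This raises the following question:

*Is there a conventionally trained weak teacher from which every efficient student, by imitating as well as it can, learns the truth?*

We first review the relevant literature.

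**Theory of weak-to-strong generalization.** Most analyses fix the student's algorithm. They cover linear regression (Ildiz et al., 2025; Dong et al., 2025; Zeinalpour and Najafi, 2026), random features with early stopping or ridge penalties (Medvedev et al., 2025; Wu et al., 2026; Oliveira and Paquette, 2026), and feature learning (Awano and Suzuki, 2026). More general bounds are conditional on a property of the student, such as its misfit within a convex class (Charikar et al., 2024) or its robustness (Lang et al., 2024). Xu et al. (2025) explain the gain by the student's approximating an averaged teacher. We give a setting in which no efficient algorithm can improve on such an average.

**Hardness of learning neural networks.** Cryptographic lower bounds use specially chosen weights or periodic activations (Song et al., 2021; Chen et al., 2022; Li et al., 2024; Qian, 2026), small perturbations of chosen weights (Daniely et al., 2023a), or inputs adapted to the weights (Daniely and Vardi, 2020). Random networks of constant depth admit a polynomial-time approximation scheme (Daniely et al., 2023b). For deep random networks, Das et al. (2019) and Agarwal et al. (2021) proved statistical query lower bounds, and the former asked whether the hardness is cryptographic.

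**Rounding and signal propagation.** Banerjee et al. (2012) showed that rounding can replace the noise in Learning With Errors (LWE). Bruna et al. (2021) and Gupte et al. (2022) connected lattice problems and LWE to Gaussian inputs. Our reduction adapts these ideas. We also use the correlation map of a random network (Poole et al., 2016; Daniely et al., 2016) and the fact that normalized activations push inputs apart (Agarwal et al., 2021).

### 1.1 Contributions

We answer the question affirmatively. We take the bi-level teacher of Wu and Sahai and let a deep random network compute its unfavored features. Nothing is planted in the network.

For any efficient way of training the teacher's head, we prove that efficient students can predict only a *denoised* teacher, in which the deep features are averaged out (Theorems 3.1 and 3.2). For minimum-norm interpolation, the denoised teacher is a small multiple of the population least-squares predictor (Theorem 3.3). In the realizable case, near-optimal agreement with a nearly random teacher therefore forces nearly perfect accuracy (Corollary 3.4). The student's architecture, loss and optimizer are arbitrary, and it may use any polynomial amount of data.

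The main new observation is that a linear layer followed by rounding and layer normalization already contains an LWE instance. This also gives what is, to our knowledge, the first cryptographic hardness result for learning randomly initialized ReLU networks on Gaussian inputs (Theorem 3.5). It answers the question of Das et al. for layer-normalized networks in finite precision.

## 2 Preliminaries and setup

### 2.1 Weak-to-strong setup

A teacher $T:\mathbb R^d\to\{\pm1\}$ is trained on $n$ clean examples. A student sees weakly labeled examples and outputs $S:\mathbb R^d\to[-1,1]$. For a fresh example $(x,y)$, let

$$\operatorname{score}(S)=\mathbb E_x[S(x)T(x)],\qquad \operatorname{err}(S)=\Pr_{x,y}[S(x)\ne y].$$

A classifier agrees with the teacher with probability $(1+\operatorname{score}(S))/2$. The score is what a weak supervisor can measure on held-out data. All limits are as $n\to\infty$, and $o(1)$ terms for random quantities converge in probability.

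**Desiderata 1.** We seek the following strengthening of the main desiderata of Wu and Sahai.

1. The teacher is near chance: $\operatorname{err}(T)=\frac12-o(1)$.
2. Neither capacity nor data prevents imitation: unbounded computation can copy $T$ from polynomially many labels.
3. Every efficient student whose score is within a factor $1-o(1)$ of the best efficiently attainable score has error $o(1)$.
4. A simple algorithm attains that score from hard pseudolabels.

### 2.2 Data model

A procedure is *polynomial-time* if it is computed by randomized circuits of size $\operatorname{poly}(n)$. As is customary, real numbers are carried with polynomially many bits, and we suppress the resulting exponentially small errors. The coarser rounding inside the teacher is modeled explicitly.

**Assumption 1 (Smoothed data).** The input is $x=x_0+g$, where $g\sim N(0,I_d)$ is independent of $x_0$ and $\|x_0\|+3\sqrt d\le R$. The point $x_0$, and the label $y\in\{\pm1\}$ given $(x_0,x)$, can be sampled in polynomial time.

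The radius $R$ may be any polynomial, so the smoothing may be polynomially small relative to the data. Taking $x_0=0$ gives Gaussian inputs.

Let $\operatorname{cen}(v)$ be $v$ minus its coordinate mean, and let $\operatorname{LN}(v)=\operatorname{cen}(v)/\|\operatorname{cen}(v)\|$, with any fixed value when the denominator vanishes. Let $\lfloor t\rfloor_\Delta=\Delta\lfloor t/\Delta\rfloor$ for $\Delta>0$, and $\lfloor t\rfloor_0=t$.

**Definition 1 (Deep features).** Fix a Lipschitz, non-affine, polynomial-time activation $\sigma$, such as ReLU or $\tanh$. Let $W_0\in\mathbb R^{M\times d}$, $W_1,\dots,W_L\in\mathbb R^{M\times M}$ and $W_{L+1}\in\mathbb R^{N\times M}$ have independent $N(0,1)$ entries. Set

$$z_0=\operatorname{LN}(\lfloor W_0x\rfloor_\Delta),\qquad z_\ell=\operatorname{LN}\big(\sigma(\lfloor W_\ell z_{\ell-1}\rfloor_\Delta)\big),\qquad \psi(x)=W_{L+1}z_L .$$

We call the map $z_{\ell-1}\mapsto z_\ell$ a *block*.

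This is a multilayer perceptron with a normalized embedding layer, at the usual Gaussian initialization. We will write

$$W_0=\overline W+\mathbf 1u^\top,\tag{1}$$

where $u$ is the vector of column means. Then $u\sim N(0,I_d/M)$ is independent of $\overline W$.

**Assumption 2 (Scaling).** We have $d\ge n^{\Omega(1)}$, the numbers $R,N,M,L$ are at most $\operatorname{poly}(n)$, and $M\ge(nNR)^{40}$. For a sufficiently large constant $C_\sigma$, one of the following holds.

- *Finite precision:* $2^{-\operatorname{poly}(n)}\le\Delta\le1/M$ and $L\ge C_\sigma\log(1/\Delta)$.
- *Exact arithmetic:* $\Delta=0$ and $C_\sigma\log M\le L\le d$.

Thus depth proportional to the number of bits of precision suffices. The exponent 40 has not been optimized.

### 2.3 Learning algorithms

**Procedure 1 (Teacher training).** A polynomial-time algorithm receives $(x_i,\psi(x_i),y_i)_{i\le n}$ and outputs a circuit $H:\mathbb R^d\times\mathbb R^N\to\{\pm1\}$, called the head. The teacher is $T(x)=H(x,\psi(x))$. The *denoised teacher* is

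$$T^\circ(x)=\mathbb E_{\xi\sim N(0,I_N)}H(x,\xi).$$

**Definition 2 (Students).** A *polynomial-time student* receives $H$, the clean training set, and all the network weights except $u$. It may request pairs $(x,\psi(x))$, and may even choose each $x_0$ adaptively. It outputs a circuit $S$ whose only input is $x$.

A *statistical query student* (cf. Kearns, 1998) knows the data distribution and $H$, and has unlimited computation. It adaptively makes $Q$ queries $G:\mathbb R^d\times\{\pm1\}\to[-1,1]$. Each is answered by $\mathbb E_xG(x,T(x))$ plus independent $N(0,\tau^2)$ noise. We require $Q,1/\tau\le e^{c_\sigma L}$ for a small constant $c_\sigma>0$.

The first kind of student sees the teacher's output features, so it also has the hard labels and logits. The second kind includes gradient descent with bounded, noisy population gradients.

**Assumption 3 (LWE).** Let $\chi$ be the law on $\mathbb Z$ proportional to $e^{-k^2/(2d^2)}$, and let $q\ge d^3$ be any prime bounded by a polynomial in $d$. Draw $r\sim\chi^d$. No polynomial-size circuit distinguishes polynomially many samples $(a,\langle a,r\rangle+e\bmod q)$ from uniform samples with non-negligible advantage, where $a$ is uniform in $\mathbb Z_q^d$ and $e\sim\chi$.

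This is standard LWE in normal form. It follows from worst-case quantum hardness of approximating lattice problems within polynomial factors (Regev, 2009; Applebaum et al., 2009; Peikert, 2010).

Our main example is the following head.

**Assumption 4 (Bi-level interpolating teacher).** Let $\varphi:\mathbb R^d\to\mathbb R^s$ be polynomial-time *favored features* with $\mathbb E\varphi\varphi^\top=I_s$. For some constant $\varepsilon_0>0$, suppose $s\le n^{1-\varepsilon_0}$ and $\Pr[\|\varphi\|^2>n^{1-\varepsilon_0}]=o(1/n)$. Let

$$v=\mathbb E[y\varphi(x)],\qquad f_*(x)=\langle v,\varphi(x)\rangle$$

be the population least-squares predictor, and suppose $\mathbb Ef_*^4=O(1)$. The head is the sign of the minimum $\ell_2$-norm interpolator on the features $(\sqrt\lambda\,\varphi,\psi)$, where

$$\lambda\ge1,\qquad \rho:=\lambda\sqrt{n/N}\to0 .$$

Equal weighting, $\lambda=1$, is allowed. In the parameterization of Wu and Sahai, $\rho^2$ corresponds to $n^{\tau_{\rm weak}}$, so $\rho\to0$ is their condition for the teacher to fail.

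## 3 Main results

The first two theorems hold for every head produced by Procedure 1. Outer expectations are over all the randomness of the teacher and the student.

**Theorem 3.1 (Polynomial-time students).** *Under Assumptions 1–3, in finite precision, every polynomial-time student satisfies*

$$\mathbb E\,\big|\operatorname{score}(S)-\mathbb E_x[S(x)T^\circ(x)]\big|=O(M^{-1/40}).\tag{2}$$

**Theorem 3.2 (Statistical query students).** *Under Assumptions 1 and 2, in exact arithmetic, every statistical query student satisfies (2).*

From now on, an *efficient student* is one covered by either theorem. In particular, LWE is assumed whenever polynomial-time students are meant.

**Theorem 3.3 (Main result).** *Under Assumptions 1, 2 and 4, let $\kappa=\sqrt{2/\pi}\,\rho$.*

*(i) The teacher is near chance: $\mathbb E_{x,y}[yT(x)]=\kappa\,(\mathbb Ef_*^2+o(1))$.*

*(ii) Every efficient student satisfies*

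$$\operatorname{score}(S)=\kappa\,\big(\mathbb E_x[S(x)f_*(x)]+o(1)\big).\tag{3}$$

*(iii) If $m\le\operatorname{poly}(n)$ and $m\rho^2/s\to\infty$, the averaging student*

$$S_{\rm avg}(x)=\operatorname{sgn}\Big\langle\frac1m\sum_{j\le m}T(x_j)\varphi(x_j),\ \varphi(x)\Big\rangle,$$

*trained on fresh inputs, has $\mathbb E_x[S_{\rm avg}f_*]=\mathbb E|f_*|-o(1)$. In exact arithmetic, $s$ statistical queries achieve the same. Hence the best efficient score is $\kappa(\mathbb E|f_*|+o(1))$.*

*(iv) Exhaustive search over the teacher's architecture, given $\operatorname{poly}(n)$ hard pseudolabels, finds $S$ with $\operatorname{score}(S)=1-o(1)$ and $\operatorname{err}(S)=\frac12+o(1)$.*

If $f_*(x)=\mathbb E[y\mid x]$, then (3) reads $\operatorname{score}(S)/\kappa=1-2\operatorname{err}(S)+o(1)$ for classifiers. Agreement with the weak teacher then ranks efficient students by their true accuracy. For noiseless labels we obtain the following.

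**Corollary 3.4 (Imitation forces accuracy).** *Suppose also that $y=\operatorname{sgn}f_*(x)$ and that $\Pr[|f_*|\le t]\le Bt$ for all $t>0$ and a constant $B$. Every efficient student with values in $\{\pm1\}$ satisfies*

$$\operatorname{err}(S)^2\le B\left(1-\frac{\operatorname{score}(S)}{\operatorname{score}(y)}\right)+o(1).$$

*All of Desiderata 1 hold.*

For example, take $x\sim N(0,I_d)$ with $d=\lfloor n^r\rfloor$ and $0<r<1$, and let $\varphi(x)=x$ and $y=\operatorname{sgn}(x_1)$. This is the 1-sparse setting of Wu and Sahai. Here $f_*=\sqrt{2/\pi}\,x_1$ and $B=1$.

One consequence is that validation on weak labels is safe in this setting. Train any polynomial number of models, include the averaging student, and keep the one that best matches the teacher on a sufficiently large polynomial held-out set. This whole procedure is a polynomial-time student with nearly optimal score, so its error vanishes.

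Finally, the reduction applies to untrained networks.

**Theorem 3.5 (Random networks are hard to learn).** *Assume LWE. Take Definition 1 with $N=1$, $d^{61}\le M\le\operatorname{poly}(d)$, $\Delta=1/M$ and $C_\sigma\log M\le L\le\operatorname{poly}(d)$. Given samples $(x,\psi(x))$ with $x\sim N(0,I_d)$, every polynomial-time learner predicts $\operatorname{sgn}\psi(x)$ with expected accuracy at most $\frac12+O(M^{-1/40})$.*

### 3.1 Technical overview

Layer normalization ignores multiples of $\mathbf 1$, so in exact arithmetic the vector $u$ in (1) has no effect. With rounding, it acts through a single phase:

$$z_0(x)=\operatorname{LN}\big(\lfloor \overline Wx/\Delta+\omega(x)\mathbf 1\rfloor\big),\qquad \omega(x)=\langle u,x\rangle/\Delta\bmod1 .\tag{4}$$

The phase is a secret linear form reduced modulo 1. Only $M$ phase values change the centered vector, so a slightly noisy phase almost always gives exactly the same output. We can therefore run the network on LWE samples without knowing $u$. It follows that no efficient observer notices if $\omega(x)$ is replaced by a fresh uniform phase at every evaluation. We call the result the *dithered network*.

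Dithering moves $z_0$ by only $O(\Delta)$. However, each block multiplies small angles by a constant greater than one, and we show that this persists at finite width and at the scale of the rounding itself. After $O(\log(1/\Delta))$ blocks, two dithered evaluations of the *same* input are nearly orthogonal. Their features are then nearly independent Gaussians, jointly with the $n$ training features. Hence the phase-averaged teacher is close to $T^\circ$.

This comparison involves only $n+2$ evaluations, however many examples the student sees. That is why the student may have far more data than the teacher has parameters.

In exact arithmetic we resample one middle weight matrix instead, keeping its action on the training set fixed. The later layers forget the geometry of their inputs exponentially fast. A symmetry among four resampled copies then shows that the teacher's labels have exponentially small conditional covariance.

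For the interpolating head, the survival of the signal has order $\lambda n/N$ and the contamination has order $\sqrt{n/N}$, in the terminology of Muthukumar et al. (2021). Averaging out the contamination leaves $T^\circ\approx\kappa f_*$.

## 4 Discussion

**The role of the assumptions.** Some complexity assumption is needed in Theorem 3.1: if $\mathsf P=\mathsf{NP}$, the search in Theorem 3.3(iv) is efficient. The depth condition is also of the right order for our well-informed students. By Lemma B.1, a block increases $1-\langle z,z'\rangle+\Delta^2$ by at most a constant factor. So if $L\le c\log(1/\Delta)$ for small $c$, a student can reproduce $z_L$ accurately by using an arbitrary phase.

**Which mistakes are inherited.** The theorems remove $T-T^\circ$ and nothing else. If the favored features are misleading, then $f_*$ is wrong, and by (3) the best imitators inherit that error. We do not cover students that query exact, unsmoothed inputs or call the teacher at test time.

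**Multiclass supervision.** Theorem 3.1 applies to the indicator of each class of a multiclass head. Since the student already sees $\psi(x)$, releasing soft labels does not help it copy the teacher.

**Trained features.** Our deep features are random and the required width is a large polynomial, so we make no quantitative claim about practical models. The reduction itself (Lemma C.1) assumes nothing about $\overline W$ or the later layers. The main open problem is to identify the phase-averaged teacher when those layers are trained.

## References

- N. Agarwal, P. Awasthi, S. Kale. A deep conditioning treatment of neural networks. ALT, 2021.
- B. Applebaum, D. Cash, C. Peikert, A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO, 2009.
- R. Awano, T. Suzuki. The mechanism of weak-to-strong generalization: Feature elicitation from latent knowledge. arXiv:2605.12908, 2026.
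- A. Banerjee, C. Peikert, A. Rosen. Pseudorandom functions and lattices. EUROCRYPT, 2012.
- E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Comm. Math. Phys., 2014.
- J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. STOC, 2021.
- C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. arXiv:2312.09390, 2023.
- M. Charikar, C. Pabbaraju, K. Shiragur. Quantifying the gain in weak-to-strong generalization. NeurIPS, 2024.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. NeurIPS, 2022.
- A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks. NeurIPS, 2016.
- A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. NeurIPS, 2023a.
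- A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. NeurIPS, 2023b.
- A. Daniely, G. Vardi. Hardness of learning neural networks with natural weights. NeurIPS, 2020.
- A. Das, S. Gollapudi, R. Kumar, R. Panigrahy. On the learnability of deep random networks. arXiv:1904.03866, 2019.
- Y. Dong et al. Discrepancies are virtue: Weak-to-strong generalization through lens of intrinsic dimension. ICML, 2025.
- A. Gupte, N. Vafa, V. Vaikuntanathan. Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. FOCS, 2022.
- M. E. Ildiz et al. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. ICLR, 2025.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.
- H. Lang, D. Sontag, A. Vijayaraghavan. Theoretical analysis of weak-to-strong generalization. NeurIPS, 2024.
- S. Li, I. Zadik, M. Zampetakis. On the hardness of learning one hidden layer neural networks. arXiv:2410.03477, 2024.
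- M. Medvedev et al. Weak-to-strong generalization even in random feature networks, provably. ICML, 2025.
- V. Muthukumar et al. Classification vs regression in overparameterized regimes: Does the loss function matter? JMLR, 2021.
- D. Oliveira, E. Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.
- C. Peikert. An efficient and parallel Gaussian sampler for lattices. CRYPTO, 2010.
- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
- C. Qian. Information loss is all you need: $TC^0$ pseudorandomness from worst-case lattices. arXiv:2611.05136, 2026.
- O. Regev. On lattices, learning with errors, random linear codes, and cryptography. J. ACM, 2009.
- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
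- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- D. Wu, L. Chen, T. Misiakiewicz, M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
- D. X. Wu, A. Sahai. Provable weak-to-strong generalization via benign overfitting. arXiv:2410.04638, 2024.
- G. Xu, W. Yao, Z. Wang, Y. Liu. On the emergence of weak-to-strong generalization: A bias-variance perspective. Preprint, 2025.
- M. Zeinalpour, A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.

## A Preliminaries

Appendix B studies the deep features. Appendices C and D treat the two kinds of student, and Appendix E proves the main result.

**Notation.** Throughout, $n$ is sufficiently large and $\eta=M^{-1/4}$. The constants $c,C>0$ depend only on $\sigma$ and may change from line to line. An event has *very high probability* if it fails with probability at most $e^{-c\sqrt M}$. This is preserved by union bounds over $\operatorname{poly}(n)$ events. A quantity is *negligible* if it is $n^{-\omega(1)}$. Assumption 2 gives

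$$d\le R^2\le M^{1/20},\qquad n\sqrt N\,\eta\le M^{-1/5}.$$

We use three standard facts.

**Fact A.1 (Bernstein; Vershynin, 2018, Chapter 2).** An average of $M$ iid variables with subexponential norm $O(K)$ is within $K\eta$ of its mean with very high probability. A product of variables with subgaussian norms $K_1,K_2$ has subexponential norm at most $K_1K_2$.

**Fact A.2.** If the symmetric matrices $\Gamma,\Gamma'$ have spectra in $[1/2,3/2]$, then

$$\|\Gamma^{1/2}-\Gamma'^{1/2}\|_F\le\|\Gamma-\Gamma'\|_F,\qquad \operatorname{TV}\big(N(0,\Gamma)^{\otimes N},N(0,\Gamma')^{\otimes N}\big)=O\big(\sqrt N\|\Gamma-\Gamma'\|_F\big).$$

The first bound follows from $\Gamma^{1/2}X+X\Gamma'^{1/2}=\Gamma-\Gamma'$ for $X=\Gamma^{1/2}-\Gamma'^{1/2}$. The second follows from Pinsker's inequality.

**Fact A.3 (Poisson summation).** For $\varsigma\ge1$, uniformly in $a\in\mathbb R$,

$$\sum_{k\in\mathbb Z}e^{-(k-a)^2/(2\varsigma^2)}=\sqrt{2\pi}\,\varsigma\,\big(1+O(e^{-\varsigma^2})\big).$$

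In particular, a Gaussian with standard deviation $\varsigma$, reduced modulo 1, has density $1+O(e^{-\varsigma^2})$.

## B Tools for analyzing deep features

Let $\tilde\sigma$ be $\sigma(\lfloor\cdot\rfloor_\Delta)$, shifted and scaled to have mean 0 and variance 1 under $N(0,1)$. This change does not affect a block. It satisfies $|\tilde\sigma(t)-\tilde\sigma(t')|\le C(|t-t'|+\Delta)$.

For standard Gaussians $U,U'$ with correlation $\gamma$, the Hermite expansion gives

$$k(\gamma):=\mathbb E\,\tilde\sigma(U)\tilde\sigma(U')=\sum_{i\ge1}\beta_i\gamma^i,\qquad \beta_i\ge0,\quad\sum_i\beta_i=1 .$$

Since $\sigma$ is not affine and $\sigma(\lfloor\cdot\rfloor_\Delta)\to\sigma$ uniformly, $\beta_1\le\beta$ for a constant $\beta<1$. Therefore

$$|k(\gamma)|\le\beta|\gamma|+(1-\beta)\gamma^2=1-(1-|\gamma|)\big(1+(1-\beta)|\gamma|\big).\tag{5}$$

### B.1 Growth of small angles

We must track angles far smaller than the usual finite-width fluctuation, so we need a relative error bound.

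**Lemma B.1.** *Pass two fixed unit vectors with inner product $\gamma$ through a random block, and put $\epsilon^2=1-\gamma+\Delta^2$. Then $1-k(\gamma)=O(\epsilon^2)$, and with very high probability the new inner product is*

$$\gamma^+=k(\gamma)+O(\eta\epsilon^2).$$

*Proof.* The preactivations are $M$ iid copies of $(U,U')$. Let $X=\tilde\sigma(U)$, $X'=\tilde\sigma(U')$ and $D=X-X'$. Then $X,X'$ have subgaussian norm $O(1)$, and $D$ has subgaussian norm $O(\epsilon)$. In particular $2(1-k(\gamma))=\mathbb ED^2=O(\epsilon^2)$.

Let $V,V',V_D$ be the sample variances of $X,X',D$. The difference $V-V'$ is the sample covariance of $D$ and $X+X'$, and $\mathbb ED=\mathbb E[D(X+X')]=0$. By Fact A.1,

$$V,V'=1+O(\eta),\qquad V-V'=O(\eta\epsilon),\qquad V_D=2(1-k(\gamma))+O(\eta\epsilon^2).$$

Since $\gamma^+$ is the sample correlation of $X$ and $X'$,

$$V_D=(\sqrt V-\sqrt{V'})^2+2(1-\gamma^+)\sqrt{VV'}.$$

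Solving for $1-\gamma^+$ proves the claim. ∎

Call two unit vectors *$\delta$-separated* if their inner product lies in $[-1+M^{-1/8},\,1-\delta]$.

**Lemma B.2.** *Let $\delta>0$ satisfy $\Delta^2M^{-1/8}\le\delta\le M^{-1/8}$. With very high probability, a fixed $\delta$-separated pair has inner product $O(\eta)$ after $\ell$ blocks, for all $C\log(1/\delta)\le\ell\le L$. If its inner product starts at $O(\eta)$, this holds for all $\ell\le L$.*

*Proof.* Apply Lemma B.1 at each block, conditionally on the earlier ones. Suppose the pair is $\delta$-separated and $|\gamma|\ge1/2$. For either sign of $\gamma$, separation gives $\eta\epsilon^2=O(M^{-1/8})(1-|\gamma|)$. By (5),

$$1-|\gamma^+|\ge\Big(1+\frac{1-\beta}4\Big)(1-|\gamma|).$$

Separation is preserved. For $\gamma<0$ this follows from the display. For $\gamma>0$ we also use $k(\gamma)\ge0$, which gives $\gamma^+\ge-O(\eta)$.

Hence $|\gamma|\le1/2$ after $O(\log(1/\delta))$ blocks. From then on, (5) gives $|\gamma^+|\le\frac{1+\beta}2|\gamma|+O(\eta)$. After $O(\log M)$ further blocks, $|\gamma|$ is $O(\eta)$ and remains so. ∎

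### B.2 Comparison with independent features

For $\Delta>0$, write $z_0(x;\omega)$ and $\psi(x;\omega)$ for the network with phase $\omega$ in (4).

**Lemma B.3.**

*(a) With probability $1-O(e^{-d})$, two independent inputs have norms in $[1,R]$ and their embeddings $z_0$ are $M^{-1/8}$-separated. This holds in exact arithmetic, and in finite precision for all phases.*

*(b) Let $\Delta>0$, fix $x$ with $1\le\|x\|\le R$, and let $\omega,\omega'$ be independent and uniform. With probability $1-O(M^{-1/20})$, the vectors $z_0(x;\omega)$ and $z_0(x;\omega')$ are $\Delta^2M^{-1/8}$-separated.*

*Proof.* (a) We have $\Pr[\|g\|>3\sqrt d]\le e^{-d}$. The probability that $x$ is within distance 1 of the line spanned by $x'$ is at most the volume of the unit ball in $\mathbb R^{d-1}$, which is below $e^{-d}$. The same holds with $x,x'$ exchanged. Outside these events the norms are in $[1,R]$ and

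$$1-|\cos\angle(x,x')|\ge\frac1{2R^2}\ge\frac12M^{-1/20}.$$

By Fact A.1, the sample correlation of $W_0x$ and $W_0x'$ is $\cos\angle(x,x')+O(\eta)$. Up to a multiple of $\mathbf 1$, rounding with any phase changes each coordinate by at most $\Delta$. It therefore changes this correlation by $O(\Delta)$.

(b) Put $h=\Delta/\|x\|$ and $A=W_0x/\Delta$. The variables $G_j=hA_j$ are iid standard Gaussians. The mean of $A$ is independent of $\operatorname{cen}(A)$ and has standard deviation at least $\sqrt M$. By Fact A.3, it is uniform modulo 1 up to negligible total variation. Thus we may replace the two embeddings by

$$\operatorname{LN}(p)\ \text{ and }\ \operatorname{LN}(p+e),\qquad p=\lfloor A\rfloor,\quad e=\lfloor A+\zeta\mathbf 1\rfloor-\lfloor A\rfloor,$$

where $\zeta$ is uniform on $[0,1)$ and independent of $A$. With probability at least $1-4M^{-1/20}$, we have $\zeta(1-\zeta)\ge M^{-1/20}$. Fix such a $\zeta$.

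As a function of $G_j$, the bit $e_j$ has period $h$ and average $\zeta$. So $e_j-\zeta$ has an antiderivative bounded by $h$. Integration by parts gives $\mathbb Ee_j=\zeta+O(h)$ and $\mathbb E[G_je_j]=O(h)$. Also $hp_j=G_j+O(h)$, and $h\le1/M$. By Fact A.1, the sample covariance matrix of $(hp,e)$ is

$$\operatorname{diag}\big(1,\zeta(1-\zeta)\big)+O(\eta).$$

The sample correlation $\gamma$ of $p$ and $p+e$ is therefore positive. The pairs $(p,p+e)$ and $(p,e)$ have the same covariance determinant, so

$$1-\gamma^2=\frac{\det\operatorname{Cov}(p,e)}{\operatorname{Var}(p)\operatorname{Var}(p+e)}=h^2\big(\zeta(1-\zeta)+O(\eta)\big)\ge\frac12\Delta^2M^{-1/10}.$$

This implies $1-\gamma\ge\Delta^2M^{-1/8}$. ∎

**Proposition B.4.** *In each case below, the $n+2$ feature vectors can be coupled with iid $N(0,I_N)$ vectors that are independent of the examples.*

*(a) Evaluate $\psi$ on $n+2$ independent examples. The vectors coincide with probability $1-O(M^{-1/5})$.*

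*(b) Evaluate the dithered network on $n+1$ independent examples, the last one twice, with independent phases. The vectors coincide with probability $1-O(M^{-1/20})$.*

*Proof.* The blocks are independent of the examples and embeddings. By Lemmas B.2 and B.3 and the depth condition, the Gram matrix $\Gamma$ of the vectors $z_L$ satisfies $\|\Gamma-I\|_F=O(n\eta)$. The exceptional probability is negligible in (a) and $O(M^{-1/20})$ in (b).

Given everything except $W_{L+1}$, the feature matrix has $N$ iid rows with law $N(0,\Gamma)$. By Fact A.2, its total variation distance from a standard Gaussian matrix is $O(n\sqrt N\eta)=O(M^{-1/5})$. ∎

## C Analyzing polynomial-time students

Consider two oracles. On a query $(x_0,A)$ with $A\in\mathbb R^{M\times d}$, each draws $x\sim N(x_0,I_d)$ and returns

$$x\quad\text{and}\quad\operatorname{cen}\lfloor Ax/\Delta+\omega\mathbf 1\rfloor .$$

The *real* oracle draws $u\sim N(0,I_d/M)$ once and uses $\omega=\langle u,x\rangle/\Delta\bmod1$. The *dithered* oracle draws a fresh uniform $\omega$ for each query.

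**Lemma C.1 (Rounding is pseudorandom).** *Under Assumptions 2 and 3, in finite precision, every adaptive polynomial-time algorithm has negligible advantage in distinguishing these oracles.*

*Proof.* Suppose the algorithm makes at most $J\le\operatorname{poly}(n)$ queries. Fix any constant $K$, and take a polynomially bounded prime $q\ge2n^Kd^4MJ$. We simulate an oracle from samples $(a,b)$ that are either uniform or of the form $b=\langle a,r\rangle+e\bmod q$.

*The secret.* In the real oracle, $w=u/\Delta$ has law $N(0,\nu^2I)$, where $\nu^2=1/(M\Delta^2)\ge M\ge2d^4$. Draw $w'\sim N(0,(\nu^2-d^4)I)$, and implicitly set

$$w=d\,r+w'.$$

We check that this has the right law. Put $\theta^2=(\nu^2-d^4)/d^2\ge d^2$. A coordinate of $w/d$ has density at $t$ proportional to

$$\sum_{k\in\mathbb Z}e^{-k^2/(2d^2)}e^{-(t-k)^2/(2\theta^2)}=e^{-t^2/(2(d^2+\theta^2))}\sum_{k\in\mathbb Z}e^{-(k-a_t)^2/(2\varsigma^2)},$$

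where $a_t=td^2/(d^2+\theta^2)$ and $\varsigma^2=d^2\theta^2/(d^2+\theta^2)\ge d^2/2$. By Fact A.3, the last sum is constant up to negligible relative error. Hence $w$ is negligibly far from $N(0,\nu^2I)$ in total variation.

*The input.* Given a query, take a new sample $(a,b)$. Draw $f$ uniformly from $[0,1)^d$ and put $t=(a+f)/q$, which is uniform on $[0,1)^d$. Draw $x$ from $N(x_0,I)$ conditioned on $d\,x\equiv t\pmod1$. This only requires sampling a one-dimensional discrete Gaussian in each coordinate.

By Fact A.3, the true law of $d\,x\bmod1$ is negligibly far from uniform. So, conditionally on the past and on $(r,w')$, the simulated $x$ is negligibly far from $N(x_0,I)$.

*The phase.* Draw $f_0$ uniformly from $[0,1)$ and answer using

$$\tilde\omega=\frac{b+f_0}q+\langle w',x\rangle\bmod1 .$$

If $b$ is uniform, then $\tilde\omega$ is uniform and independent of $x$ and the past. We have simulated the dithered oracle.

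In the LWE case, $r$ has integer entries, so modulo 1,

$$\langle w,x\rangle\equiv\langle r,t\rangle+\langle w',x\rangle\equiv\frac{b-e+\langle r,f\rangle}q+\langle w',x\rangle .$$

Except with negligible probability, all errors $e$ and all entries of $r$ have magnitude at most $d^2$. The distance modulo 1 between $\tilde\omega$ and $\langle w,x\rangle$ is then at most $(|e|+\|r\|_1+1)/q\le d^4/q$.

*The rounding.* Call a run *bad* if, for some query, a coordinate of $Ax/\Delta+\tilde\omega\mathbf 1$ is within $d^4/q$ of an integer. In an LWE run that is not bad, every answer equals that of the real oracle with $u=\Delta w$.

For uniform samples, a run is bad with probability at most $2d^4MJ/q\le n^{-K}$. The simulator can recognize bad runs. By LWE, the same bound therefore holds for LWE samples up to a negligible term, as in Banerjee et al. (2012).

Applying LWE again to the algorithm's output bounds its advantage by $n^{-K}$ plus a negligible term. Since $K$ was arbitrary, the lemma follows. ∎

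**Proof of Theorem 3.1.** We build a distinguisher. It samples $\overline W,W_1,\dots,W_{L+1}$ and computes all deep features through the oracle with $A=\overline W$. It trains $H$ and runs the student, neither of which needs $u$. It then obtains $M$ fresh inputs $x_j$ from the data distribution, with features $\psi_j$, and draws independent $\xi_j\sim N(0,I_N)$. It computes

$$Z=\frac1M\sum_{j\le M}S(x_j)\big(H(x_j,\psi_j)-H(x_j,\xi_j)\big)$$

and accepts with probability $|Z|/2$.

With the real oracle, Jensen's inequality shows that $\mathbb E|Z|$ is at least the left side of (2).

With the dithered oracle, define $\overline T(x)=\mathbb E_\omega H(x,\psi(x;\omega))$. Given the weights, $H$ and $S$, the summands are iid, bounded by 2, and have mean $\mathbb E_x[S(\overline T-T^\circ)]$. Hence

$$\mathbb E|Z|\le\big(\mathbb E(\overline T(x)-T^\circ(x))^2\big)^{1/2}+2/\sqrt M .$$

Using two independent phases,

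$$\mathbb E(\overline T(x)-T^\circ(x))^2=\mathbb E\Big[\big(H(x,\psi(x;\omega))-T^\circ(x)\big)\big(H(x,\psi(x;\omega'))-T^\circ(x)\big)\Big].\tag{6}$$

The integrand is bounded by 4. It depends on the network only through the $n$ training features and the two displayed features. If these are replaced by independent Gaussians, its mean is zero by the definition of $T^\circ$. Proposition B.4(b) thus bounds (6) by $O(M^{-1/20})$.

By Lemma C.1, the two values of $\mathbb E|Z|$ differ negligibly. This proves (2). ∎

**Proof of Theorem 3.5.** Apply Theorem 3.1 with $n=d$, $x_0=0$, $R=3\sqrt d$ and the fixed head $H(x,\xi)=\operatorname{sgn}\xi$. The width condition holds for large $d$, and $T^\circ=0$. ∎

## D Analyzing statistical query students

In this section $\Delta=0$, so $\tilde\sigma$ is Lipschitz.

**Lemma D.1 (Forgetting).** *Let $t\le n+8$. Take two $t$-tuples of unit vectors, each with pairwise inner products $O(\eta)$. Pass each through $\ell\le L$ random blocks and a random output layer. The laws of the two output tuples are within $O(e^{-c\ell})+e^{-c\sqrt M}$ in total variation.*

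*Proof.* The Gram matrix of a tuple evolves as a Markov chain. By Lemma B.2, the off-diagonal entries of both chains stay $O(\eta)$ with very high probability. In particular Fact A.2 applies to them.

Let the current Gram matrices be $\Gamma,\Gamma'$, and put $\delta=\max_{i,j}|\Gamma_{ij}-\Gamma'_{ij}|$. Couple each row of preactivations as $U=\Gamma^{1/2}G$ and $U'=\Gamma'^{1/2}G$, with the same $G\sim N(0,I_t)$. By Fact A.2, each $U_i-U_i'$ has standard deviation at most $t\delta$.

Let $\mu_i$ and $P_{ij}$ be the sample means of $\tilde\sigma(U_i)$ and $\tilde\sigma(U_i)\tilde\sigma(U_j)$, and define $\mu_i',P_{ij}'$ likewise. The differences of corresponding summands have subexponential norm $O(t\delta)$. With very high probability,

$$\mu_i-\mu_i'=O(t\eta\delta),\qquad P_{ij}-P'_{ij}=k(\Gamma_{ij})-k(\Gamma'_{ij})+O(t\eta\delta).$$

For $i\ne j$, the next Gram entry is

$$\Gamma^+_{ij}=\frac{P_{ij}-\mu_i\mu_j}{\sqrt{(P_{ii}-\mu_i^2)(P_{jj}-\mu_j^2)}}.$$

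In both chains, $(P_{ij},P_{ii},P_{jj},\mu_i,\mu_j)$ is within $O(\eta)$ of $(0,1,1,0,0)$. In this neighborhood the first partial derivative is $1+O(\eta)$ and the others are bounded. Also $|k'(\gamma)|\le\beta+O(\eta)$ for $|\gamma|=O(\eta)$. Hence

$$\delta^+\le(\beta+O(t\eta))\,\delta\le\frac{1+\beta}2\,\delta .$$

After $\ell$ blocks, $\delta=O(\eta e^{-c\ell})$. Apply Fact A.2 to the output layer, and use $t\sqrt N\eta\le1$. ∎

**Proof of Theorem 3.2.** Let $\ell=\lfloor L/2\rfloor$, and let $\Pi$ project onto the span of the training activations $z_{\ell-1}(x_i)$. Let $\mathcal G$ be generated by the training set, the coins of the training algorithm, all weight matrices other than $W_\ell$, and $W_\ell\Pi$. The training features and $H$ are $\mathcal G$-measurable.

We use Gaussian conditioning, as in Bolthausen (2014). Replace $W_\ell$ by $W_\ell\Pi+W^{(j)}(I-\Pi)$ for four independent standard Gaussian matrices $W^{(j)}$. This produces teachers $T_1,\dots,T_4$ that, given $\mathcal G$, are iid copies of $T$. Define

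$$\overline T(x)=\mathbb E[T(x)\mid\mathcal G],\qquad K(x,x')=\operatorname{Cov}(T(x),T(x')\mid\mathcal G).$$

*Step 1: the four copies are evaluations of one network.* Let $\iota_jz\in(\mathbb R^M)^5$ have $\Pi z$ in slot 0, $(I-\Pi)z$ in slot $j$, and zeros elsewhere. Copy $j$ applies the standard Gaussian matrix $[W_\ell,W^{(1)},\dots,W^{(4)}]$ to the unit vector $\iota_jz$. For a training activation, $\iota_jz$ does not depend on $j$.

Draw two fresh inputs $x,x'$. By Lemmas B.2 and B.3(a), all $n+2$ activations at layer $\ell-1$ have pairwise inner products $O(\eta)$, except with probability $O(n^2e^{-d})$. On this event, each fresh activation $z$ has $\|\Pi z\|^2=O(n\eta^2)=O(\eta)$. So the $n$ lifted training vectors and the eight lifts of the fresh activations have pairwise inner products $O(\eta)$.

*Step 2: the conditional covariance is small.* Conditional independence gives

$$4\,\mathbb EK(x,x')^2=\mathbb E\big[(T_1-T_2)(x)\,(T_1-T_2)(x')\,(T_3-T_4)(x)\,(T_3-T_4)(x')\big].$$

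Exchange the output features of $x$ in copies 1 and 2. This leaves $H$ unchanged and reverses the sign of the integrand. Given the examples and the layers before $\ell$, Lemma D.1 shows that the exchange changes the law of the $n+8$ outputs by $O(e^{-cL})$. Since $C_\sigma\log M\le L\le d$, we obtain

$$\mathbb EK(x,x')^2\le e^{-4c_1L}$$

for a constant $c_1>0$.

Let $G:\mathbb R^d\to[-1,1]$ be a random function that is independent of $T$ given $\mathcal G$. By Cauchy–Schwarz,

$$\mathbb E\big|\mathbb E_x[G(T-\overline T)]\big|\le\big(\mathbb E[G(x)G(x')K(x,x')]\big)^{1/2}\le e^{-c_1L}.\tag{7}$$

*Step 3: the queries reveal almost nothing.* Write a query as $G_0(x)+T(x)G_1(x)$ with $|G_1|\le1$. In a *reference run*, answer it with $\mathbb E_x[G_0+\overline TG_1]$ plus the Gaussian noise. This run is independent of $T$ given $\mathcal G$, so (7) applies to its queries and to its output.

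Couple the real and reference runs one answer at a time, using $\operatorname{TV}(N(a,\tau^2),N(b,\tau^2))\le|a-b|/\tau$. They differ with probability at most $Qe^{-c_1L}/\tau$. Taking $c_\sigma=c_1/4$ and $C_\sigma\ge1/c_\sigma$, we get

$$\mathbb E\big|\mathbb E_x[S(T-\overline T)]\big|\le(1+2Q/\tau)e^{-c_1L}=O(1/M).$$

*Step 4: identifying $\overline T$.* We have

$$\mathbb E(\overline T(x)-T^\circ(x))^2=\mathbb E\big[(T_1-T^\circ)(x)\,(T_2-T^\circ)(x)\big].$$

By Step 1, Lemma B.2 and Fact A.2, the $n+2$ features involved are within $O(M^{-1/5})$ of independent Gaussians, jointly with the examples. As in (6), the expectation is $O(M^{-1/5})$. Together with Step 3, this proves (2). ∎

## E Analyzing the interpolating teacher

**Lemma E.1.** *Under Assumptions 1, 2 and 4, $\|T^\circ-\kappa f_*\|_{L^2}=o(\rho)$.*

*Proof.* Let $\Phi\in\mathbb R^{n\times s}$ and $\Psi\in\mathbb R^{n\times N}$ contain the training features, and let $Y$ be the label vector. The interpolator's logit is

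$$\lambda\langle\Phi^\top\alpha,\varphi(x)\rangle+\langle a,\psi(x)\rangle,\qquad \alpha=(\lambda\Phi\Phi^\top+\Psi\Psi^\top)^{-1}Y,\quad a=\Psi^\top\alpha .$$

Since $\lambda\ge1$ and $\rho\to0$, we have $n/N\to0$ and $\lambda n/N\to0$. Proposition B.4(a) and the singular value bounds for Gaussian matrices (Vershynin, 2018, Theorem 4.6.1) give $\|\Psi\Psi^\top/N-I\|=o(1)$.

With probability $1-o(1)$, all rows of $\Phi$ have squared norm at most $n^{1-\varepsilon_0}$. For the rows truncated at this level, the matrix Chernoff bound (Tropp, 2012) gives $\Pr[\|\Phi\|^2\ge6n]\le s(e/6)^{6n^{\varepsilon_0}}$. Thus $\lambda\|\Phi\|^2=o(N)$, and

$$\alpha=(Y+Y')/N,\qquad\|Y'\|=o(\sqrt n).$$

Moreover, $\mathbb E\|\Phi^\top Y/n-v\|^2\le s/n=o(1)$. It follows that

$$\Phi^\top\alpha=\frac nN\big(v+o(1)\big),\qquad\|a\|^2=\frac nN\big(1+o(1)\big).\tag{8}$$

For Gaussian $\xi$ we have $\langle a,\xi\rangle\sim N(0,\|a\|^2)$. Since $\|v\|\le1$, (8) gives

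$$T^\circ(x)=\operatorname{erf}\big(\rho\langle\hat v,\varphi(x)\rangle/\sqrt2\big),\qquad\|\hat v-v\|=o(1).$$

The function $\operatorname{erf}(t/\sqrt2)$ is 1-Lipschitz and equals $\sqrt{2/\pi}\,t+O(t^2)$ on all of $\mathbb R$. Therefore

$$\|T^\circ-\kappa f_*\|_{L^2}\le\rho\|\hat v-v\|+O(\rho^2)(\mathbb Ef_*^4)^{1/2}=o(\rho).\qquad∎$$

**Lemma E.2.** *Under the same assumptions, every deterministic vector-valued $G(x,y)$ with $\mathbb E\|G\|^2\le n$ satisfies $\|\mathbb E_{x,y}[G\,(T-T^\circ)]\|=o(\rho)$.*

*Proof.* With two fresh examples, the expected squared norm is

$$\mathbb E\big[\langle G(x,y),G(x',y')\rangle\,(T-T^\circ)(x)\,(T-T^\circ)(x')\big].$$

This vanishes when the $n+2$ features are independent Gaussians. By Proposition B.4(a) and Cauchy–Schwarz, it is $O(nM^{-1/10})$. This is $o(\rho^2)$ because $\rho^2\ge n/N$. ∎

**Proof of Theorem 3.3.**

*(i)* Apply Lemma E.2 with $G=y$, then Lemma E.1, and use $\mathbb E[yf_*]=\|v\|^2=\mathbb Ef_*^2$.

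*(ii)* We have $M^{-1/40}\le1/(nN)=o(\rho)$. The claim follows from (2), Markov's inequality and Lemma E.1.

*(iii)* Lemma E.2 with $G=\varphi$, Lemma E.1 and Bessel's inequality give $\|\mathbb E_x[T\varphi]-\kappa v\|=o(\rho)$. The sample average $\hat\theta$ estimates $\mathbb E_x[T\varphi]$ with mean squared error at most $s/m=o(\rho^2)$. So $\hat f=\langle\hat\theta,\varphi\rangle/\kappa$ satisfies $\|\hat f-f_*\|_{L^2}=o(1)$, and

$$\mathbb E_x[\operatorname{sgn}(\hat f)f_*]\ge\mathbb E|f_*|-2\|\hat f-f_*\|_{L^1}=\mathbb E|f_*|-o(1).$$

A statistical query student instead queries the $s$ coordinates of $T\varphi\,\mathbf 1\{\|\varphi\|^2\le N\}/\sqrt N$ with $\tau=1/N$. This is allowed since $e^{c_\sigma L}\ge M$. After rescaling, the noise has root mean square norm $\sqrt{s/N}$. By the inequalities of Bessel and Markov, the truncation bias is also at most $\sqrt{s/N}$. Both are $o(\rho)$.

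*(iv)* Let $\mathcal H$ consist of all classifiers with the teacher's architecture whose network weights and head coefficients are multiples of $2^{-b}$ of magnitude at most $2^b$. For a large enough polynomial $b$, we claim that rounding the teacher's weights gives a member of $\mathcal H$ that disagrees with $T$ with probability $o(1)$.

With probability $1-o(1)$ over the teacher and a fresh input, the following all hold.

- The weight matrices, head coefficients, $x$ and $\varphi(x)$ have polynomially bounded norms.
- Every vector passed to $\operatorname{LN}$ has centered norm at least 1, by Fact A.1.
- If $\Delta>0$, every argument of an integer floor is at least $2^{-n}$ from an integer. Indeed, given the earlier layers, it is Gaussian with variance at least 1.
- The logit has magnitude at least $2^{-n}$, by Proposition B.4(a) and (8).

On this event, if $\Delta>0$, no floor changes when $b$ is large. If $\Delta=0$, each layer enlarges the perturbation by at most a polynomial factor, so the total is $n^{O(L)}2^{-b}$. In both cases the logit moves by less than $2^{-n}$, which proves the claim.

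Now $\log|\mathcal H|\le\operatorname{poly}(n)$. By Hoeffding's inequality and a union bound, minimizing disagreement on $\lceil n\log|\mathcal H|\rceil$ pseudolabels gives population disagreement $o(1)$. By (i), the resulting classifier has error $\frac12+o(1)$. ∎

**Proof of Corollary 3.4.** Put $\mu=\mathbb E|f_*|$. Since $y=\operatorname{sgn}f_*$, we have $\mu=\mathbb E[yf_*]=\mathbb Ef_*^2\le1$. The anti-concentration assumption gives $\mu\ge1/(2B)$. It also gives

$$\mu-\mathbb E_x[Sf_*]=2\,\mathbb E_x\big[|f_*|\mathbf 1\{S\ne y\}\big]\ge2\int_0^\infty(\operatorname{err}(S)-Bt)_+\,dt=\frac{\operatorname{err}(S)^2}B .$$

By parts (i) and (ii) of Theorem 3.3,

$$1-\frac{\operatorname{score}(S)}{\operatorname{score}(y)}=\frac{\mu-\mathbb E_x[Sf_*]}\mu+o(1)\ge\frac{\operatorname{err}(S)^2}B+o(1).$$

This is the stated inequality. By part (iii), the best efficient score is $(1+o(1))\operatorname{score}(y)$ and averaging attains it, which gives the third and fourth desiderata. The first two are parts (i) and (iv). ∎
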